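# Which Linear Processes Are $\tilde\rho$-mixing? A Kolmogorov–Rozanov Theorem for Non-Gaussian Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Gaussian family, maximal correlation equals linear canonical correlation. We prove a dimension-free substitute for arbitrary families of linear forms in i.i.d. variables whose law satisfies a Poincaré inequality and a Hardy-type inequality for its score. For such innovations, a linear process is $\tilde\rho$-mixing if and only if the Gaussian process with the same spectrum is, and a causal invertible one is strongly mixing if and only if its spectrum satisfies the Helson–Sarason condition. If, in addition, the innovations are not normal and the spectral density is bounded away from zero and infinity, then $\tilde\rho(k)\to0$ if and only if the transfer function is continuous. Conversely, the Gaussian criterion for $\tilde\rho$-mixing can hold for all filters only if the innovations have finite Fisher information and an exponential moment. We give an application to kernel regression with bounded responses.

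**Keywords:** $\tilde\rho$-mixing, maximal correlation, linear process, kernel regression.

**Mathematics Subject Classifications:** 60G10, 60E15, 62M10, 62G08.

## 1. Introduction

Consider a stationary sequence $(X_t,Y_t)$ in $\mathbb R^d\times\mathbb R$, with regression function $r(x)=E(Y_t\mid X_t=x)$ and Nadaraya–Watson estimate

$$r_n(x)=\frac{\sum_{t=1}^nY_tK((x-X_t)/h_n)}{\sum_{t=1}^nK((x-X_t)/h_n)},\qquad 0/0=0 .$$

Arfi (2011) studied the uniform convergence of $r_n$ on growing compact sets under $\tilde\rho$-mixing. This hypothesis requires no rate of decay, but it is hard to verify, because it concerns all square integrable functions of two arbitrarily large interlaced sets of observations. To apply results of this kind, one needs to know which time series satisfy it.

For Gaussian sequences, Kolmogorov and Rozanov (1960) showed that linear functions suffice, so that mixing becomes a property of the spectrum. The resulting theory is developed in Helson and Sarason (1967), Ibragimov and Rozanov (1978) and Rosenblatt (1985). See Bradley (2005) for a survey and Zhao (2026) for recent work on the linear interlaced coefficients.

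Without normality, even an autoregression can fail to be strongly mixing (Andrews, 1984). Gorodetskii (1977), Withers (1981) and Pham and Tran (1985) give sufficient conditions for strong mixing or absolute regularity of linear processes. They allow rougher innovations than we do, but they require decay of the filter and give no bound on $\tilde\rho$.

On non-Gaussian maximal correlation, the closest work is the following. Dembo, Kagan and Shepp (2001) compute it for two partial sums. Johnson and Barron (2004) combine the Poincaré constant with Fisher information in projection inequalities for sums. Peyre (2010) bounds interlaced correlations under summability of conditional pair correlations. For strongly log-concave densities with Lipschitz score, a dimension-free gap follows from the Gibbs sampler estimates of Ascolani, Lavenant and Zanella (2024).

Our aim is to extend the Kolmogorov–Rozanov reduction to non-Gaussian innovations and arbitrary square summable filters. This yields necessary and sufficient conditions for mixing which, to our knowledge, were available only in the Gaussian case.

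## 2. Preliminaries and Assumptions

For two $\sigma$-fields, $\rho(\mathcal B,\mathcal C)$ denotes the supremum of $\operatorname{corr}(U,V)$ over $U\in L_2(\mathcal B)$ and $V\in L_2(\mathcal C)$. For a stationary sequence $(\xi_t)_{t\in\mathbb Z}$, put $\mathcal F_S=\sigma(\xi_t,t\in S)$ and

$$\tilde\rho(k)=\sup_{\operatorname{dist}(S,T)\ge k}\rho(\mathcal F_S,\mathcal F_T),\qquad \rho(k)=\rho(\mathcal F_{(-\infty,0]},\mathcal F_{[k,\infty)}).$$

Restricting to finite $S,T$ does not change $\tilde\rho(k)$. We write $\alpha(k)$ for the usual strong mixing coefficient.

**Definition 2.1.** The sequence is *$\tilde\rho$-mixing* when $\tilde\rho(k)<1$ for at least one $k$.

Let $C_b^1$ be the set of bounded functions with bounded continuous derivative. We use three assumptions on the innovations.

**A1.** The variables $\varepsilon_j$, $j\in\mathbb Z$, are independent copies of $\varepsilon$, with $E\varepsilon=0$ and $E\varepsilon^2=1$.

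**A2.** There is $C_P<\infty$ such that $\operatorname{Var}u(\varepsilon)\le C_PEu'(\varepsilon)^2$ for all $u\in C_b^1$.

**A3.** The variable $\varepsilon$ has a density $p$ that is absolutely continuous on $\mathbb R$. Its score $s=p'/p$ satisfies, for some $C_S<\infty$ and all $u\in C^1_b$,
$$E\big(u'(\varepsilon)+s(\varepsilon)u(\varepsilon)\big)^2\le C_S\,E\big(u'(\varepsilon)^2+u(\varepsilon)^2\big).$$

We set $\Lambda=\max(1,C_S,C_SC_P)$ and $\kappa=1+4\sqrt\Lambda$. The case $u=1$ of A3 says that the Fisher information $Es(\varepsilon)^2$ is finite.

**Remark 2.2.** Suppose that $p$ is positive and $s=s_0+s_1$, with $s_0$ bounded and $s_1$ Lipschitz. Integration by parts gives
$$E[s_1^2u^2]=-E[s_1'u^2+2s_1uu'+s_0s_1u^2],$$
and A3 follows by the Cauchy–Schwarz inequality. The same argument works on an interval when the Fisher information is finite, the boundary terms vanish, and $-s_1'\le\theta s_1^2+C$ with $\theta<1$.

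Assumption A2 holds for log-concave densities and for their multiples by factors bounded away from zero and infinity (Bakry, Gentil and Ledoux, 2014). After standardization, A1–A3 therefore cover the Laplace and logistic laws, finite normal mixtures, the densities $c\exp(-|x|^q)$ with $q\ge1$, and the gamma and beta laws with shape parameters above $2$.

For $v\in\ell_2(\mathbb Z)$, put $\varepsilon(v)=\sum v_j\varepsilon_j$. For subspaces $H,H'$ of $\ell_2(\mathbb Z)$, let $\rho(H,H')$ be the maximal correlation of $\sigma(\varepsilon(u),u\in H)$ and $\sigma(\varepsilon(v),v\in H')$. Its linear counterpart is

$$\rho_L(H,H')=\sup\{\langle u,v\rangle:u\in H,\ v\in H',\ \|u\|,\|v\|\le1\}\le\rho(H,H').$$

A *linear process* and its *transfer function* are

$$\xi_t=\sum_{j\in\mathbb Z}a_j\varepsilon_{t-j},\qquad A(\lambda)=\sum_ja_je^{ij\lambda},$$

where $a\ne0$ is real and square summable. The spectral density is $|A|^2/2\pi$. Write $\sum c_t\xi_t=\varepsilon(\mathsf Ac)$, so that $\mathsf A$ is the convolution operator with multiplier $\bar A$. Let $H_S$ be the closed span of the vectors $\mathsf Ac$ with $c$ finitely supported in $S$.

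Replacing $\rho(\mathcal F_S,\mathcal F_T)$ by $\rho_L(H_S,H_T)$ defines $\tilde\rho_L(k)$ and $\rho_L(k)$. By the Kolmogorov–Rozanov theorem, these are the mixing coefficients of the Gaussian process with the same spectrum. Finally, put

$$\ell(k)=\sup_{S\neq\emptyset}\ \sup_{v\in H_S,\ \|v\|=1}\big\|v\,1_{\{j:\operatorname{dist}(j,S)\ge k\}}\big\|,\qquad e(k)=\inf_{\deg Q<k}\|A-Q\|_\infty ,$$

where $Q$ is a trigonometric polynomial. Let $\ell_0(k)$ be defined as $\ell(k)$, with $S$ restricted to left and right half-lines. These three quantities depend only on the filter.

## 3. Main Results

**Theorem 3.1.** *Under A1–A3, any two subspaces $H,H'$ of $\ell_2(\mathbb Z)$ satisfy*

$$\frac{1+\rho(H,H')}{1-\rho(H,H')}\le\kappa^2\,\frac{1+\rho_L(H,H')}{1-\rho_L(H,H')}. \tag{3.1}$$

Since the subspaces are arbitrary, this applies equally to random fields, vector processes and time-varying filters.

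**Theorem 3.2.** *Let $(\xi_t)$ be a linear process whose innovations satisfy A1–A3.*

*(a) For every $k\geq1$, $\tilde\rho(k)<1$ if and only if $\tilde\rho_L(k)<1$. In particular, $\tilde\rho(1)<1$ if and only if*
$$0<\operatorname{ess\,inf}|A|\le\operatorname{ess\,sup}|A|<\infty. \tag{3.2}$$

*(b) Suppose that the process is causal and invertible, in the sense that $H_{(-\infty,0]}=\ell_2(\{j\le0\})$. Then $\rho_L(k)\le\rho(k)\le4\kappa\rho_L(k)$. Moreover, each of the properties $\alpha(k)\to0$ and $\rho(k)\to0$ is equivalent to*
$$|A|^2=|P|^2\exp(u+\tilde v), \tag{3.3}$$
*where $P$ is a polynomial in $e^{i\lambda}$, the functions $u,v$ are real and continuous on the circle, and $\tilde v$ is the conjugate function of $v$.*

*(c) If the process is ARMA and its autoregressive polynomial has no zero on the unit circle, then $\tilde\rho(k)$ tends to zero exponentially. Neither causality nor invertibility is required.*

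For a general filter, convergence of the coefficients to zero also depends on the phase of $A$.

**Theorem 3.3.** *Assume A1–A3, suppose that $\varepsilon$ is not normal, and let $b>0$.*

*(a) For every linear process, $\tilde\rho(k)\to0$ if and only if $\ell(k)\to0$, and $\tilde\rho(k)=O(k^{-b})$ if and only if $\ell(k)=O(k^{-b})$.*

*(b) If (3.2) holds, then*

- *$\rho(k)\to0$ if and only if $A$ has vanishing mean oscillation;*
- *$\tilde\rho(k)\to0$ if and only if $A$ agrees a.e. with a continuous function on the circle;*
- *$\tilde\rho(k)=O(k^{-b})$ if and only if $e(k)=O(k^{-b})$.*

For noninteger $b$, the last condition is Hölder smoothness of order $b$, by the Jackson–Bernstein theorem. As an example, take $A(\lambda)=\exp(i\operatorname{sgn}\lambda)$ on $(-\pi,\pi)$. With normal innovations this process is i.i.d. With any other law satisfying A1–A3, it has $\tilde\rho(1)<1$ but $\rho(k)\not\to0$.

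The next result shows that both a tail condition and a smoothness condition are needed.

**Theorem 3.4.** *Assume only A1.*

*(a) Suppose that every causal invertible linear process with a continuous nonvanishing transfer function is $\tilde\rho$-mixing. Then $Ee^{c|\varepsilon|}<\infty$ for some $c>0$, and $\varepsilon$ has an absolutely continuous density with finite Fisher information.*

*(b) If (3.1) holds for all subspaces with some finite constant, then the conclusions of (a) hold, and so does A2.*

Thus the Gaussian criterion fails for some filters when the innovations are uniform, centred exponential, or Student with finite variance. Among positive densities whose score is a bounded function plus a Lipschitz function, (3.1) holds for some constant exactly when A2 does. We do not know whether the full strength of A3 is necessary in general.

**Corollary 3.5.** *Assume A1–A3 and $\tilde\rho_L(k)<1$ for some $k$, as is the case under (3.2). Let $(X_t,Y_t)$ be a fixed measurable function of $(\xi_t,\dots,\xi_{t-m})$. Suppose that $Y_t$ is bounded, $X_t$ has a bounded density $f$, and $r$ is Lipschitz. Let $K$ be a Lipschitz probability density supported in the unit ball, and let $h_n=n^{-\tau}$ with $0<\tau<1/d$. If $c_n$ grows at most polynomially and $\gamma_n=\inf_{\|x\|\le c_n+1}f(x)>0$, then for every $\eta>0$,*

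$$\sup_{\|x\|\le c_n}|r_n(x)-r(x)|=O\big(h_n+\gamma_n^{-1}n^{\eta}(nh_n^d)^{-1/2}\big)\quad a.s.$$

The coefficients $a_j$ need not be absolutely summable here.

## 4. Preliminary Results

We use three standard facts.

**(F1)** Maximal correlation is the supremum of its values over finite subfamilies. For finite families it can be computed with $C_b^1$ functions, so it is lower semicontinuous under joint convergence in law.

**(F2)** Let $W_t$ be centred variables whose linear interlaced coefficient at lag $k$ is at most $\theta<1$, and put $M=(1+\theta)/(1-\theta)$. Then $\|\sum W_t\|_2^2\le kM\sum\|W_t\|_2^2$. If $k=1$, then also $\|\sum W_t\|_2^2\ge M^{-1}\sum\|W_t\|_2^2$. This follows by comparing with $\sum\pm W_t$ in each residue class modulo $k$ and averaging over the signs (Bradley, 1992).

**(F3)** A law satisfying a Poincaré inequality has an exponential moment (Bakry, Gentil and Ledoux, 2014).

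The idea behind Theorem 3.1 is to take a matrix equal to $I$ on $H$ and to $-I$ on $H'$, and to lift it to an operator on functions whose norm does not depend on the dimension.

Assume A1–A3, and let $\mu$ be the law of $\varepsilon$. Since $p'$ is integrable, we have $\langle u',v\rangle=\langle u,-v'-sv\rangle$ in $L_2(\mu)$ for $u,v\in C_b^1$. Hence differentiation is closable. Denote its closure by $\partial$. By A3, $\operatorname{Dom}\partial\subset\operatorname{Dom}\partial^*$ and

$$\|\partial^*u\|^2\le\Lambda\big(\|\partial u\|^2+C_P^{-1}\|u\|^2\big),\qquad u\in\operatorname{Dom}\partial. \tag{4.1}$$

The operator $L=\partial^*\partial$ is self-adjoint. By A2 its kernel consists of the constants. Since $\|\partial u\|^2=\langle Lu,u-Eu\rangle$, A2 also gives

$$\|\partial u\|^2\le C_P\|Lu\|^2,\qquad u\in\operatorname{Dom}L. \tag{4.2}$$

In $L_2(\mu^n)$, a subscript indicates the coordinate on which an operator acts. Let $\mathcal D$ be the algebraic tensor product of $n$ copies of $\operatorname{Dom}L$, and let $\mathbf L=\sum L_i$. This operator is essentially self-adjoint on $\mathcal D$ (Reed and Simon, 1980, Theorem VIII.33), and the kernel of its closure consists of the constants. Therefore $\mathbf L\mathcal D$ is dense in the space of centred functions.

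For a real $n\times n$ matrix $R$, define

$$\Gamma(R)h=\sum_{i,j}R_{ji}\,\partial_i^*\partial_jh,\qquad h\in\mathcal D .$$

Let $N(R)$ be the least constant such that $\|\Gamma(R)h\|\le N(R)\|\mathbf Lh\|$ on $\mathcal D$. It is subadditive in $R$. Matrix norms are operator norms.

**Lemma 4.1.** *Under A1–A3, $N(R)\le\kappa\|R\|$. If $R$ is diagonal, then $N(R)\le\|R\|$.*

**Lemma 4.2.** *Under A1–A3, let $H,H'$ be subspaces of $\mathbb R^n$. If $R=I$ on $H$ and $R=-I$ on $H'$, then*
$$\frac{1+\rho(H,H')}{1-\rho(H,H')}\le \max\{1,N(R)^2\}.$$

**Lemma 4.3.** *Under A1–A3, let $H,H'$ be subspaces of $\ell_2(\mathbb Z)$ and let $\Theta\subset\mathbb Z$. Suppose that $\|u1_{\Theta^c}\|\le\delta\|u\|$ on $H$ and $\|v1_\Theta\|\le\delta\|v\|$ on $H'$. Then $\rho(H,H')\le4\kappa\delta$. In particular,*
$$\tilde\rho(2k)\le4\kappa\ell(k),\qquad\rho(2k)\le4\kappa\ell_0(k). \tag{4.3}$$

**Lemma 4.4.** *Assume A1, with $\varepsilon$ not normal and $E|\varepsilon|^3<\infty$. Let the linear process be $\tilde\rho$-mixing. Then $\rho(k)\to0$ implies $\ell_0(k)\to0$, and $\tilde\rho(k)\to0$ implies $\ell(k)\to0$. For $b>0$, $\tilde\rho(k)=O(k^{-b})$ implies $\ell(k)=O(k^{-b})$.*

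**Lemma 4.5.** *If $A\ne0$ a.e., then $\ell(k)\le\inf_{\deg Q<k}\|1-Q/A\|_\infty$. If $A$ is bounded, then $e(2k)\le16\|A\|_\infty\ell(k)$.*

## 5. Proofs

**Proof of Lemma 4.1.** This is an estimate for second-order Riesz transforms. We combine the Bochner-type identity for a divergence, familiar from Malliavin calculus, with the random decoupling of Bourgain and Tzafriri (1987).

For $j\ne k$ we have $\langle L_jh,L_kh\rangle=\|\partial_j\partial_kh\|^2\ge0$, and so

$$\|\mathbf Lh\|^2=\sum_j\|L_jh\|^2+\sum_{j\ne k}\|\partial_j\partial_kh\|^2. \tag{5.1}$$

Expanding the square in the same way gives $\|\sum R_{ii}L_ih\|\le\max|R_{ii}|\,\|\mathbf Lh\|$. This handles the diagonal part.

For $\Theta\subset\{1,\dots,n\}$, put

$$w_i=\sum_{j\notin\Theta}R_{ji}\partial_jh\quad(i\in\Theta),\qquad G_\Theta=\sum_{i\in\Theta}\partial_i^*w_i .$$

The off-diagonal part of $\Gamma(R)h$ is four times the average of $G_\Theta$ over all subsets $\Theta$.

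Each $w_i$ is a finite sum of tensors whose factors in the coordinates of $\Theta$ belong to $\operatorname{Dom}\partial$. Taking adjoints in each coordinate gives, for distinct $i,k\in\Theta$,

$$\langle\partial_i^*w_i,\partial_k^*w_k\rangle=\langle\partial_kw_i,\partial_iw_k\rangle\le\tfrac12\big(\|\partial_kw_i\|^2+\|\partial_iw_k\|^2\big).$$

For $i=k$ we use (4.1). Since $\Lambda\ge1$,

$$\begin{aligned}\|G_\Theta\|^2&\le\Lambda\Big(\sum_{i,k\in\Theta}\|\partial_kw_i\|^2+C_P^{-1}\sum_{i\in\Theta}\|w_i\|^2\Big)\\&\le\Lambda\|R\|^2\Big(\sum_{k\in\Theta,\ j\notin\Theta}\|\partial_k\partial_jh\|^2+C_P^{-1}\sum_{j\notin\Theta}\|\partial_jh\|^2\Big).\end{aligned}$$

By (4.2) and (5.1), this is at most $\Lambda\|R\|^2\|\mathbf Lh\|^2$. Adding the two parts gives $N(R)\le(1+4\sqrt\Lambda)\|R\|$. ∎

**Proof of Lemma 4.2.** For $f\in C_b^1(\mathbb R^n)$ and $h\in\mathcal D$, Fubini's theorem gives

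$$\langle f,\Gamma(R)h\rangle=E\langle R\nabla f,\nabla h\rangle .$$

Let $f$ and $g$ be centred $C_b^1$ functions of the projections on $H$ and $H'$ respectively, with $\|f\|=\|g\|=1$. Then $R\nabla f=\nabla f$ and $R\nabla g=-\nabla g$. As $\Gamma(I)=\mathbf L$, it follows that

$$\langle f+g,\mathbf Lh\rangle=\langle f-g,\Gamma(R)h\rangle\le N(R)\,\|f-g\|\,\|\mathbf Lh\| .$$

By density, $\|f+g\|\le N(R)\|f-g\|$. Squaring gives $1+\langle f,g\rangle\le N(R)^2(1-\langle f,g\rangle)$. Now take the supremum over $f,g$. ∎

**Proof of Lemma 4.3.** By (F1) we may take $H,H'$ finite dimensional. Truncation to the coordinates $|j|\le n$ converges to the identity uniformly on their unit spheres. By (F1) again, it suffices to treat subspaces of a finite-dimensional coordinate space.

We may assume $\delta\le1/4$. Splitting $\langle u,v\rangle$ over $\Theta$ and $\Theta^c$ gives $\rho_L(H,H')\le2\delta\le1/2$. Hence $\|u\|^2+\|v\|^2\le2\|u+v\|^2$ for $u\in H$ and $v\in H'$. Define

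$$R'(u+v)=2u1_{\Theta^c}-2v1_\Theta ,$$

and put $R'=0$ on $(H+H')^\perp$. Then $\|R'\|\le2\sqrt2\,\delta$.

Let $D$ be diagonal, with entries $1$ on $\Theta$ and $-1$ elsewhere. The matrix $R=D+R'$ equals $I$ on $H$ and $-I$ on $H'$. Lemma 4.1 gives $N(R)\le1+3\kappa\delta$. By Lemma 4.2,

$$\rho\le\tfrac12\log\frac{1+\rho}{1-\rho}\le\log(1+3\kappa\delta)\le3\kappa\delta .$$

For (4.3), take $H=H_S$, $H'=H_T$ and $\Theta=\{j:\operatorname{dist}(j,S)<k\}$. ∎

**Proof of Lemma 4.4.** Non-Gaussian data carry information on the phase of a filter (Lii and Rosenblatt, 1982). We extract it with Stein's (1972) characterization of the normal law.

*Step 1: a test function.* We have $A\ne0$ a.e. Otherwise the process would be linearly deterministic by the Szegő–Kolmogorov theorem, and $\rho_L(k)$ would equal $1$ for all $k$. The translates of $a$ therefore span $\ell_2(\mathbb Z)$. Hence $\varepsilon_0$ is an $L_2$ limit of finite combinations
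$$Z=\sum_{|t|\le m}c_t\xi_t=\sum_jz_j\varepsilon_j .$$

Since $\varepsilon$ is not normal, some multiple $\phi$ of a function $\sin(tx)$ or $\cos(tx)$ satisfies $E[\varepsilon\phi(\varepsilon)-\phi'(\varepsilon)]=1$. Indeed, otherwise the characteristic function of $\varepsilon$ would solve $\chi'(t)=-t\chi(t)$. Put

$$W_0=\phi(Z)-E\phi(Z)-Z\,E\phi'(Z),\qquad g_j=E(W_0\varepsilon_j).$$

Taylor's formula around $Z^{(j)}=Z-z_j\varepsilon_j$ gives

$$E[\phi(Z)\varepsilon_j]=z_jE\phi'(Z^{(j)})+O(z_j^2),\qquad E\phi'(Z)=E\phi'(Z^{(j)})+O(|z_j|).$$

Thus $|g_j|\le Cz_j^2$, where $C$ does not depend on $Z$. As $Z\to\varepsilon_0$ in $L_2$, we have $g_0\to1$ and $\sum_{j\ne0}|g_j|\to0$. Given $\eta>0$, fix $Z$ such that
$$g_0\ge\tfrac12,\qquad\sum_{j\ne0}|g_j|\le\eta .$$

The shifts $W_t$ of $W_0$ are functions of finite windows of the process, so they are $\tilde\rho$-mixing. By (F2), $\|\sum u_tW_t\|_2\le M_\eta\|u\|$ for all $u\in\ell_2(\mathbb Z)$ and some $M_\eta<\infty$.

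*Step 2: a recursion.* Let $k>m$, let $v\in H_S$ be a unit vector, and put $u=v1_{\{\operatorname{dist}(\cdot,S)\ge4k\}}$. The variable $\sum u_tW_t$ depends only on observations at distance at least $3k$ from $S$. Consequently,

$$M_\eta\tilde\rho(k)\|u\|\ge E\Big[\varepsilon(v)\sum_tu_tW_t\Big]=\sum_jg_j\sum_tu_tv_{t+j}.$$

The term $j=0$ is at least $\|u\|^2/2$. If $0<|j|\le2k$ and $u_t\ne0$, then $t+j$ is at distance at least $2k$ from $S$, so these terms total at most $\eta\ell(k)\|u\|$ in absolute value. The remaining terms total at most $C\beta_k\|u\|$, where $\beta_k=\sum_{|j|>2k}z_j^2\to0$. Hence

$$\ell(4k)\le2M_\eta\tilde\rho(k)+2\eta\ell(k)+2C\beta_k. \tag{5.2}$$

For half-lines the same argument gives $\ell_0(4k)\le2M_\eta\rho(k)+2\eta+2C\beta_k$. Since $\ell\le1$ and $\eta$ is arbitrary, the first two assertions follow.

Finally, $z\in H_{[-m,m]}$, so $\beta_k\le\|z\|^2\ell(k)^2$. Once $\ell(k)\to0$ is known, (5.2) gives
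$$\ell(4k)\le2M_\eta\tilde\rho(k)+3\eta\ell(k)$$
for large $k$. Choose $3\eta<4^{-b}$, iterate along the powers of $4$, and use the monotonicity of $\ell$. This proves the last assertion. ∎

**Proof of Lemma 4.5.** Let $\mathsf Q$ be the convolution operator with multiplier $\bar Q$. If $c$ is finitely supported in $S$, then $\mathsf Qc$ vanishes at distance $k$ or more from $S$. Parseval's identity gives $\|\mathsf Ac-\mathsf Qc\|\le\|1-Q/A\|_\infty\|\mathsf Ac\|$, which proves the first bound.

For the second, cut $\mathbb Z$ into blocks of length $k$ with a uniformly random origin, and mark the blocks with independent fair bits. Let $S$ be the union of the blocks marked $1$. Let $T$ be the union of the blocks marked $0$ whose two neighbours are also marked $0$. Then $\operatorname{dist}(S,T)\ge k$, so
$$\|1_T\mathsf A1_S\|\le\ell(k)\|A\|_\infty .$$
The probability $P(s\in S,\ t\in T)$ depends only on $t-s$, and it equals $1/16$ when $|t-s|\ge2k$. Thus $\mathsf A-16E[1_T\mathsf A1_S]$ is a convolution operator whose multiplier is a trigonometric polynomial of degree less than $2k$. ∎

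**Proof of Theorem 3.1.** Suppose that $\theta=\rho_L(H,H')<1$. As in Lemma 4.3, it suffices to treat subspaces of $\mathbb R^n$. Put $R(u+v)=u-v$ for $u\in H$ and $v\in H'$, and put $R=0$ on $(H+H')^\perp$. We have

$$\|u-v\|^2\le(1+\theta)(\|u\|^2+\|v\|^2)\le\frac{1+\theta}{1-\theta}\|u+v\|^2 .$$

So $\|R\|^2\le(1+\theta)/(1-\theta)$, and Lemmas 4.1 and 4.2 give (3.1). ∎

**Proof of Theorem 3.2.** (a) The first assertion follows by applying Theorem 3.1 to $H_S,H_T$ and taking suprema.

The equivalence of $\tilde\rho_L(1)<1$ and (3.2) is classical, and we recall the argument. Suppose that $0<m\le|A|^2\le M$ and that $c,c'$ have disjoint supports. Then $\|\mathsf A(c+c')\|^2\le(M/m)\|\mathsf A(c-c')\|^2$, so $\tilde\rho_L(1)\le(M-m)/(M+m)$. Conversely, if $\tilde\rho_L(1)<1$, then (F2) shows that $\|\mathsf Ac\|$ is comparable to $\|c\|$, which is (3.2).

(b) Apply Lemma 4.3 with $\Theta=\{j\le0\}$, $H=\ell_2(\Theta)$, $H'=H_{[k,\infty)}$ and $\delta=\rho_L(k)$. This gives $\rho(k)\le4\kappa\rho_L(k)$.

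We always have $\alpha(k)\le\rho(k)$. By (F3), $E\varepsilon^4<\infty$, and $E\varepsilon(v)^4\le(3+E\varepsilon^4)\|v\|^4$. Davydov's inequality $|\operatorname{Cov}(U,V)|\le8\alpha^{1/2}\|U\|_4\|V\|_4$ then gives $\rho_L(k)\le C\alpha(k)^{1/2}$. The three coefficients therefore tend to zero together. The equivalence of $\rho_L(k)\to0$ and (3.3) is the theorem of Helson and Sarason (1967), in the form given by Sarason (1972).

(c) Write $A=P_1/P_2$, where the polynomial $P_2$ has no zero on the circle. In Lemma 4.5 take $Q=P_1Q_1$, where $Q_1$ is a partial Fourier sum of $1/P_2$. Then $\|1-Q/A\|_\infty=\|1-Q_1P_2\|_\infty$ decreases exponentially in the degree. Now use (4.3). ∎

**Proof of Theorem 3.3.** Part (a) follows from (4.3), (F3) and Lemma 4.4.

Under (3.2), Lemma 4.5 gives $\ell(k)\le Ce(k)$ and $e(2k)\le C\ell(k)$. Together with (a) and the Weierstrass theorem, this proves the last two statements of (b).

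Under (3.2) the process is also $\tilde\rho$-mixing, by Theorem 3.2. So (4.3) and Lemma 4.4 show that $\rho(k)\to0$ if and only if $\ell_0(k)\to0$. By (3.2), this means that

$$\|1_{[k,\infty)}\mathsf A1_{(-\infty,0]}\|\to0\quad\text{and}\quad\|1_{(-\infty,-k]}\mathsf A1_{[0,\infty)}\|\to0 .$$

By Nehari's (1957) theorem, these norms are the $L_\infty$ distances of $A$ and $\bar A$ from $e^{-i(k-1)\lambda}H^\infty$, where $H^\infty$ is the Hardy space. They tend to zero exactly when $A$ and $\bar A$ both belong to the closed algebra $H^\infty+C(\mathbb T)$. For a bounded function, this is equivalent to vanishing mean oscillation (Sarason, 1975). ∎

**Proof of Theorem 3.4.** Let $G$ be standard normal and independent of $\varepsilon$, and let $\rho_\sigma$ be the maximal correlation of $\varepsilon$ and $\varepsilon+\sigma G$. The Gaussian Poincaré inequality gives, for $u\in C_b^1$,

$$(1-\rho_\sigma^2)\operatorname{Var}u(\varepsilon+\sigma G)\le E\operatorname{Var}\big(u(\varepsilon+\sigma G)\mid\varepsilon\big)\le\sigma^2Eu'(\varepsilon+\sigma G)^2. \tag{5.3}$$

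(a) *Step 1: a uniform bound.* Consider the Banach algebra of continuous transfer functions with real coefficients vanishing for $j<0$, under the uniform norm. Its invertible elements form an open set, and they define causal invertible processes.

By hypothesis, this open set is covered by the sets $\{A:\tilde\rho(k)\le1-1/k\}$, which are relatively closed by (F1). By Baire's theorem, one of them contains a neighbourhood of an invertible polynomial $P$. Hence there are $k$, $\delta>0$ and $\theta<1$ such that $\tilde\rho(k)\le\theta$ for every filter

$$A=P\,(1+\delta e^{in\lambda}B).$$

Here $B=\sum b_je^{ij\lambda}$ is any trigonometric polynomial with real coefficients and $\|B\|_\infty\le1$, and $n\ge\deg B$.

Let $\zeta$ be obtained from $\xi$ by applying the filter $1/P$. Then
$$\zeta_{n+i}=\varepsilon_{n+i}+\delta(b*\varepsilon)_i .$$
Fix $m\ge\deg B$ and consider the vectors $(\varepsilon_i)_{-4m\le i\le0}$ and $(\zeta_{n+i})_{-3m\le i\le-m}$. Their joint law is the same for all $n>3m$. The first is $\mathcal F_{(-\infty,0]}$-measurable. The $L_2$ distance of the second from the $\mathcal F_{[k,\infty)}$-measurable vectors tends to zero as $n\to\infty$, because $1/P$ has summable coefficients.

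By (F1), the maximal correlation of the two vectors is at most $\theta$. Shifting indices and letting $m\to\infty$, we obtain

$$\rho\Big(\sigma(\varepsilon_i,\ i\in\mathbb Z),\ \sigma\big(\varepsilon_i'+\delta(b*\varepsilon)_i,\ i\in\mathbb Z\big)\Big)\le\theta, \tag{5.4}$$

where $(\varepsilon'_i)$ is an independent copy of $(\varepsilon_i)$. Fejér means and (F1) extend (5.4) to all continuous $B$ with real coefficients and $\|B\|_\infty\le1$.

*Step 2: tails.* Take $B=\exp(iM\sin\lambda)$. Since $|B|=1$,
$$\sum_ib_i\big(\varepsilon_i'+\delta(b*\varepsilon)_i\big)=\sum_ib_i\varepsilon_i'+\delta\varepsilon_0 .$$
Here $\sum b_i^2=1$, and $\max|b_i|=O(M^{-1/3})$ by van der Corput's lemma. Letting $M\to\infty$, the central limit theorem and (F1) give $\rho_{1/\delta}\le\theta$. By (5.3) and (F3), $\varepsilon+G/\delta$ has an exponential moment. By Jensen's inequality, so does $\varepsilon$.

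*Step 3: Fisher information.* The underlying idea, that infinite information makes very small shifts detectable, goes back to Shepp (1965). Take $b_j=1/m$ for $0\le j<m$ and $b_j=0$ otherwise, and put $V_i=(b*\varepsilon)_i$, so that $EV_i^2=1/m$. For smooth compactly supported $\phi$, put

$$U_m=m^{-1/2}\sum_{i=1}^mV_i,\qquad T_m=m^{-1/2}\sum_{i=1}^m\big(\phi(\varepsilon_i'+\delta V_i)-E\phi(\varepsilon)\big).$$

Taylor's formula gives

$$T_m=m^{-1/2}\sum_{i=1}^m\big(\phi(\varepsilon_i')-E\phi(\varepsilon)\big)+\delta E\phi'(\varepsilon)\,U_m+o_P(1).$$

Indeed, the quadratic remainder has $L_1$ norm $O(m^{-1/2})$, and replacing $\phi'(\varepsilon_i')$ by its mean produces a centred error of variance $O(1/m)$.

The first sum is independent of $U_m$, and $U_m$ converges in law to a normal variable of variance $2/3$. So (5.4) and (F1) yield

$$\tfrac23\delta^2\big(E\phi'(\varepsilon)\big)^2\le\frac{\theta^2}{1-\theta^2}\operatorname{Var}\phi(\varepsilon).$$

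A bound $(E\phi')^2\le CE\phi^2$ for all such $\phi$ is equivalent to the existence of an absolutely continuous density with finite Fisher information (Huber, 1981, Section 4.4).

(b) The proof of Theorem 3.2(a) shows that (3.1) implies the hypothesis of (a). Next apply (3.1) to the two forms $\varepsilon_0$ and $\varepsilon_0+\sigma m^{-1/2}\sum_{i=1}^m\varepsilon_i$, whose correlation is $(1+\sigma^2)^{-1/2}$. Letting $m\to\infty$ gives $1-\rho_\sigma^2\ge c\sigma^2$ for $0<\sigma\le1$, with $c>0$. Insert this in (5.3) and let $\sigma\to0$ to obtain A2. ∎

**Proof of Corollary 3.5.** By Theorem 3.2, the pairs $(X_t,Y_t)$ are $\tilde\rho$-mixing. For centred functions $W_t$ of these pairs and $q\ge2$, the Rosenthal inequality
$$E\Big|\sum W_t\Big|^q\le C_q\Big\{\Big(\sum EW_t^2\Big)^{q/2}+\sum E|W_t|^q\Big\}$$
therefore holds (Bryc and Smolenski, 1993; Utev and Peligrad, 2003).

Let $g_n$ and $f_n$ be the numerator and denominator of $r_n$, divided by $nh_n^d$. Uniformly in $x$, the variables $g_n(x)-Eg_n(x)$ and $f_n(x)-Ef_n(x)$ have $L_q$ norm $O((nh_n^d)^{-1/2})$. They are Lipschitz in $x$ with constant $O(h_n^{-d-1})$.

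Apply Markov's inequality with large $q$ on a grid of polynomial size, and then the Borel–Cantelli lemma. Both deviations are almost surely $O(n^\eta(nh_n^d)^{-1/2})$, uniformly on $\|x\|\le c_n$. On that set, $Ef_n\ge\gamma_n$ and $|Eg_n/Ef_n-r|\le Ch_n$. Finally, $r_n$ is bounded and

$$r_n-\frac{Eg_n}{Ef_n}=\frac{(g_n-Eg_n)-r_n(f_n-Ef_n)}{Ef_n}.\qquad∎$$
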